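# The Minimum Number of Monomials Required to Separate a Dichotomy of $\{-1,1\}^n$ Is NP-Hard to Approximate Within an Exponential Factor

Claude

*Autonomous unpublished manuscript*

**Every dichotomy of $\{-1,1\}^n$ ($n>1$) can be separated by a higher-order neuron with at most $0.75\times2^n$ monomials, and such a neuron can be found efficiently. A particular dichotomy may need far fewer, and a number of algorithms search for these smaller solutions. This article shows that, unless P = NP, no efficient algorithm can always come near the minimum. The main theorem states that there is a constant $\delta>0$ such that, given all $2^n$ class labels, it is NP-hard to approximate the minimum number of monomials within a factor of $2^{\delta n}$. In particular, the exact decision problem is NP-complete. Since a factor of $2^n$ is trivial, the result is optimal up to the value of $\delta$. The reduction is deterministic. It rests on a rigidity theorem for sparse polynomials that have the same signs as a majority of monomials.**

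## 1 Introduction

A higher-order (sigma-pi) neuron outputs the sign of a weighted sum of products of its inputs. Each product, or monomial, costs one input line. The least number of monomials that realizes a dichotomy $f$ of $\{-1,1\}^n$ is called the threshold density of $f$. In circuit terms, it is the size of the smallest threshold of parities that computes $f$ (Bruck, 1990; Saks, 1993).

Two questions have guided the study of this quantity. The first is how large it can be. Oztop (2006), improving on O'Donnell and Servedio (2008), constructed a solution with at most $0.75\times2^n$ monomials for every dichotomy. Amano (2010) obtained $0.617\times2^n$ for almost all dichotomies. The second question is how to find a small solution for the dichotomy at hand. Proposed methods include learning procedures (Ghosh & Shin, 1992; Guler, 2001), Fourier-Motzkin elimination (Oztop, 2006), and spectral and genetic heuristics (Sezener & Oztop, 2015a, 2015b). Sezener and Oztop (2015b) point out that only exhaustive search is known to guarantee the minimum. Oztop (2026) showed that the search cannot even be confined to the Fourier support of $f$.

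This article answers the second question in the worst case. We prove that the density is NP-hard to approximate within $2^{\delta n}$ when the input is the full table of $2^n$ labels. To our knowledge, even NP-hardness of the exact problem had not been established.

The closest earlier results are of two kinds. Amaldi and Kann (1998) proved that sparsest solutions of arbitrary linear inequality systems are hard to approximate. Their reductions design the matrix of the system. Here the matrix is always the complete Sylvester-Hadamard matrix, and only the signs of its rows can be chosen. The other results concern circuit minimization from a truth table. This is NP-hard for disjunctive normal forms (a theorem of Masek; see Allender, Hellerstein, McCabe, Pitassi, & Saks, 2008), although that problem can be approximated within $O(n)$. It is also NP-hard for OR-AND-MOD circuits (Hirahara, Oliveira, & Santhanam, 2018), and for general circuits if the table is partial and the reduction is randomized (Hirahara, 2022). None of these results covers a threshold gate with real weights.

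Like Allender et al. (2008) and Hirahara et al. (2018), we pass through a partially specified problem. Composition with a gadget to obtain density lower bounds goes back to Krause and Pudlák (1997). Using the labels to compare the magnitudes of two coefficient polynomials is the idea of the halving step in Oztop (2006). Our main tool, theorem 1, strengthens such a comparison until it forces an approximate equation.

**1.1 A Motivating Example.** Table 1 shows three solutions for the majority of three variables:

$$p_1=x_0+x_1+x_2,\qquad p_2=(2+x_0x_1)\,p_1,\qquad p_3=x_0+x_1-x_0x_1x_2 .$$

Table 1: Three Solutions for Majority (the Other Four Rows Follow by Negation).

| $x_0$ | $x_1$ | $x_2$ | Class | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 3 | 9 | 1 |
| 1 | −1 | 1 | 1 | 1 | 1 | 1 |
| 1 | 1 | −1 | 1 | 1 | 3 | 3 |
| 1 | −1 | −1 | −1 | −1 | −1 | −1 |

These illustrate two obstacles to a hardness proof. A solution may omit monomials that were used to define the dichotomy, as $p_3$ omits $x_2$. A solution may also be multiplied by any positive polynomial, as in $p_2$. Section 4 shows that for suitable large majorities, a sparse solution must keep almost all the defining monomials, with almost equal weights. Section 6 gives an encoding that sparse positive multipliers cannot defeat.

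## 2 Definitions

We identify $\{-1,1\}^n$ with $\mathbb F_2^n$ and call any finite vector space over $\mathbb F_2$ a cube. The monomials are the functions $\chi_u(x)=(-1)^{u\cdot x}$. Unless a distribution is indicated, $\mathbb E$ is the uniform average. Constants in $O(\cdot)$ are absolute, and "large" means larger than a suitable absolute constant.

**Definition 1.** *For a real function $p$ on a cube, put $\hat p(u)=\mathbb E[p\chi_u]$ and $\|p\|_2^2=\mathbb E[p^2]$. The monomials of $p$ are those with $\hat p(u)\ne0$, and $\psi(p)$ is their number.*

**Definition 2.** *A dichotomy is a function $f$ from a cube to $\{-1,1\}$. A polynomial $p$ solves $f$ if $pf>0$ everywhere. The density $\operatorname{dens}(f)$ is the least $\psi(p)$ over all solutions.*

**Definition 3.** *A sign pattern is a function $g:X\to\{-1,0,1\}$, where $X$ is a subset of a cube. A polynomial $G$ realizes $g$ if $\operatorname{sgn}G=g$ on $X$, where $\operatorname{sgn}0=0$.*

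**Definition 4.** *Let $g$ be a sign pattern on a cube with $N$ points. A $(t,q)$-fraction for $g$ is a pair of polynomials $(r,h)$ with $\psi(r)\le6tq$ and $\psi(h)\le3t$ such that, for $x\in X$,*

$$\begin{aligned} h(x)>0\ \text{ and }\ |r(x)|\le h(x)/N\quad&\text{if } g(x)=0,\\ g(x)\,r(x)\ge|h(x)|\quad&\text{if } g(x)=\pm1.\end{aligned}\tag{2.1}$$

Thus the quotient $r/|h|$ imitates a realization of $g$, and its denominator is very sparse.

**Definition 5.** *A grouped system consists of real unknowns $\xi_v$, partitioned into groups, and a nonempty feasible family of inequalities*

$$\sigma_e\sum_{v\in e}\xi_v>0,\qquad \sigma_e\in\{-1,1\}.$$

*The sets $e$ are distinct. Each consists of one, two, or three unknowns, all from different groups. The system has size at most $M$ if it has at most $M$ unknowns and at most $M$ inequalities. We write $\mathrm{opt}$ for the minimum, over all solutions, of the number of groups containing a nonzero unknown. Note that $1\le \mathrm{opt}\le M$.*

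## 3 Spectral Tools

Besides Parseval's identity, we use the inequality $\|p\|_\infty\le\sqrt N\,\|p\|_2$ on a cube with $N$ points, and the identity

$$\sum_u\hat p(u)^4=\mathbb E_{x,y,z}\,[p(x)p(y)p(z)p(x+y+z)].\tag{3.1}$$

The first lemma is a duality argument in the style of Bruck (1990). The second uses the classical fourth-moment method for sets with distinct pairwise sums (Rudin, 1960).

**Lemma 1.** *Let $Y$ be a nonempty subset of an affine subspace $W$ of a cube. Suppose that every monomial that is nonconstant on $W$ has average at most $\varepsilon$ in absolute value over $Y$. If $T$ is a set of such monomials and $2\varepsilon|T|<1$, then some probability distribution on $Y$ gives every member of $T$ mean zero.*

**Proof.** We may assume that no two members of $T$ agree up to sign on $W$. If no such distribution exists, the origin is outside the convex hull of the vectors $(\chi(y))_{\chi\in T}$, $y\in Y$. Hence some $p=\sum_{\chi\in T}c_\chi\chi$ is positive on $Y$. Scale $p$ so that the largest $|c_\chi|$ is 1, and let $\chi$ attain it. Then

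$$1-\varepsilon|T|\le|\mathbb E_Y[p\chi]|\le\mathbb E_Y[p]\le\varepsilon|T|,$$

a contradiction. ∎

**Lemma 2.** *Let $q$ be a power of 4 and $\mathbb K=\mathrm{GF}(\sqrt q)$. In the cube $\mathbb K^2$, put $\Gamma=\{(s,s^3):s\in\mathbb K\}$.*

*(i) If $F$ is supported on $\Gamma$ and $|T|\le\varepsilon q$, then $\sum_{u\in T}\hat F(u)^2\le\sqrt{3\varepsilon}\,\|F\|_2^2$.*

*(ii) If $\psi(F)\le\varepsilon q$, then $\|1_\Gamma F\|_2^2\le\sqrt{3\varepsilon}\,\|F\|_2^2$.*

*(iii) If $M$ is large and $q\ge M^{25}$, one can compute in time polynomial in $q$ a family of $M$ disjoint nonempty subsets of $\Gamma$, on each of which every nonconstant monomial has average $O(Mq^{-1/4})$.*

**Proof.** For $s\ne s'$, the values $s+s'$ and $s^3+s'^3$ determine $ss'$, and hence $\{s,s'\}$. So four points of $\Gamma$ sum to zero only if they are equal in pairs. For $F$ supported on $\Gamma$, equation 3.1 now gives $\sum_u\hat F(u)^4\le3\|F\|_2^4/q$. The Cauchy-Schwarz inequality gives (i). Statement (i) bounds the norm of a product of two orthogonal projections, and (ii) is the same bound for its adjoint.

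For (iii), choose an additive subgroup of $\mathbb K$ with index in $[M,2M)$. Partition $\Gamma$ according to the coset that contains $s^5$. The Weil bound (Carlitz & Uchiyama, 1957) states that

$$\Big|\sum_{s\in\mathbb K}(-1)^{\operatorname{Tr}(\alpha s+\beta s^3+\gamma s^5)}\Big|\le4|\mathbb K|^{1/2}\quad\text{for }(\alpha,\beta,\gamma)\ne(0,0,0).$$

Expand the indicator of a coset in additive characters. It follows that each part has at least $\sqrt q/(2M)-4q^{1/4}$ points, and that the sum of a nonconstant monomial over a part is at most $4q^{1/4}$ in absolute value. ∎

## 4 The Sparse Solutions of a Majority of Monomials

For a set $A$ of vectors with $|A|$ odd, put $\ell_A=\sum_{a\in A}\chi_a$ and $\mathrm{Maj}_A=\operatorname{sgn}\ell_A$. Call a vector *odd* if its first coordinate is 1, and *even* otherwise. We first construct $K$ monomials in $O(\log K)$ variables that behave, for our purposes, like $K$ independent variables.

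**Lemma 3.** *Let $K$ be a large odd integer and $m=\lceil25\log_2K\rceil+1$. In time polynomial in $K$, one can compute a set $A\subset\mathbb F_2^m$ of $K$ odd vectors with the following properties.*

*(i) Distinct subsets of $A$ with at most eight elements have distinct sums.*

*(ii) There is a positive $\beta=O(K^{-1/2})$ such that $\widehat{\mathrm{Maj}_A}(a)=\beta+O(K^{-2})$ for all $a\in A$. One further coefficient of $\mathrm{Maj}_A$ is $O(K^{-1/2})$, and all the others are $O(K^{-3/2})$.*

*(iii) There is a function $\rho\ge0$ that vanishes wherever $\mathrm{Maj}_A=-1$ and satisfies*

$$\hat\rho(u)=O(K^{-2})+\begin{cases}1&\text{if }u=0,\\3/K&\text{if }u\in A,\\-1/K&\text{if }u=a+a'\text{ with distinct }a,a'\in A,\\0&\text{otherwise.}\end{cases}\tag{4.1}$$

**Proof.** *Independent variables.* We begin on $\{-1,1\}^K$, with monomials indexed by sets $I\subset\{1,\dots,K\}$. Call $I$ *extreme* if $|I|\le8$ or $|I|\ge K-8$. Let $\mu_d(j)$ be the mean of $y_1\cdots y_d$ given $\sum_i y_i=j$. Then

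$$j\,\mu_d=d\,\mu_{d-1}+(K-d)\,\mu_{d+1},\qquad \mu_{K-d}=(-1)^{(K-j)/2}\mu_d .$$

For bounded $j$, this gives

$$\mu_0=1,\quad\mu_1=j/K,\quad\mu_2=-1/K+O(K^{-2}),\quad\mu_d=O(K^{-2})\ \ (3\le d\le8).\tag{4.2}$$

Mix the uniform distributions on the layers $j=1,3,5$ with weights $\frac14,\frac12,\frac14$. Let $\Phi_1$ be the density of this mixture relative to the uniform distribution. By equation 4.2, its coefficients of degrees 0, 1, 2 are $1$, $3/K$, and $-1/K+O(K^{-2})$. All its other extreme coefficients are $O(K^{-2})$. For degrees $K$, $K-1$, $K-2$, this holds because the sign $(-1)^{(K-j)/2}$ alternates over the three layers, which cancels the main terms.

Let $\Phi_2$ be the majority function. It has mean zero. Let $\beta$ be the probability that $K-1$ random signs sum to zero. A variable affects $\Phi_2$ exactly when the others sum to zero. Hence $\hat\Phi_2(I)=\beta\mu'_{|I|-1}$ for $I\neq\emptyset$, where $\mu'$ denotes the moments for $K-1$ variables and $j=0$. So the extreme coefficients of $\Phi_2$ are $\beta$ for $|I|=1$, $\pm\beta$ for $|I|=K$, and $O(K^{-3/2})$ otherwise.

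For $\Phi\in\{\Phi_1,\Phi_2\}$, let $\Phi^*$ be $\Phi$ with its extreme terms deleted. Both $\|\Phi\|_\infty$ and $\|\Phi\|_2^2$ are $O(\sqrt K)$. By symmetry, each squared coefficient of $\Phi^*$ is at most $\|\Phi\|_2^2/\binom K9$. Using this, and applying Cauchy-Schwarz to the $O(K^8)$ deleted terms, we get

$$\sum_I\widehat{\Phi^*}(I)^4=O(K^{-8}),\qquad\|\Phi^*\|_\infty=O(K^{17/4}).\tag{4.3}$$

*Substituting monomials.* Choose odd vectors $a_1,\dots,a_K$ independently and uniformly. Put $y(z)=(\chi_{a_i}(z))_i$ and $a_I=\sum_{i\in I}a_i$. Define

$$\Psi=\#\{\text{extreme } I\ne I':a_I=a_{I'}\}+\sum_{k=1}^2\sum_u\widehat{\Phi_k^*\circ y}\,(u)^4 .$$

The first term has expectation $O(K^{16}2^{-m})=O(K^{-9})$. For the second term we use equation 3.1. All but an $O(2^{-m})$ fraction of triples $z_1,z_2,z_3$ are linearly independent after their first coordinates are deleted. For such a triple, $y(z_1),y(z_2),y(z_3)$ are independent and uniform, and $y(z_1+z_2+z_3)$ is their coordinatewise product. By equation 4.3,

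$$\mathbb E\,\Psi=O(K^{-8})+O(2^{-m}K^{17})=O(K^{-8}).$$

Fix $a_1,a_2,\dots$ in turn, each time choosing among the $2^{m-1}$ candidates one that minimizes the conditional expectation of $\Psi$. These expectations can be computed exactly in polynomial time. The collision term is handled pair by pair. For the other term, $\Phi_k^*(y)$ is a rational number that depends only on $\sum_iy_i$ and is computable in polynomial time. For each of the $2^{3m}$ triples, the joint law of the four sums involved is found by dynamic programming over $i$.

The resulting set $A$ has $\Psi=O(K^{-8})<1$. So the extreme sums $a_I$ are distinct, and every coefficient of $\Phi_k^*\circ y$ is $O(K^{-2})$. Since

$$\Phi_k\circ y=\sum_{I\text{ extreme}}\hat\Phi_k(I)\,\chi_{a_I}+\Phi_k^*\circ y,$$

the lemma follows with $\rho=\Phi_1\circ y$ and $\mathrm{Maj}_A=\Phi_2\circ y$. ∎

**Theorem 1 (rigidity).** *Let $A$ be as in lemma 3, and let $B$ be a set of at most $K^{1.1}$ odd vectors in a second cube. Suppose that $p(z,z')$ has at most $K^{1.1}$ monomials and that $p(z,z')\,\mathrm{Maj}_A(z)>0$ for all $z,z'$. Put $c_a=\hat p(a,0)$, $c_b=\hat p(0,b)$, and $\lambda=K^{-1}\sum_{a\in A}c_a$. Then $\lambda>0$ and*

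$$\sum_{a\in A}|c_a-\lambda|+\sum_{b\in B}|c_b|=O(K^{0.85})\,\lambda.\tag{4.4}$$

**Proof.** Flipping the first coordinates of both $z$ and $z'$ negates $\mathrm{Maj}_A$. We may therefore replace $p$ by its antisymmetric part under this flip. This preserves the hypotheses and all $c_a,c_b$. Afterward, in each monomial $(u,u')$ of $p$, exactly one of $u,u'$ is odd.

*Step 1: A crude bound.* Let $c_{\max}$ be the largest absolute value of a coefficient of $p$. By lemma 3(ii),

$$c_{\max}\le\mathbb E|p|=\mathbb E[p\,\mathrm{Maj}_A]\le\beta K\lambda+O(K^{-0.4})\,c_{\max}.$$

Thus $\lambda>0$ and $c_{\max}=O(\sqrt K)\lambda$. Consequently

$$S:=\sum_{u,u'}|\hat p(u,u')|=O(K^{1.6})\,\lambda .$$

*Step 2: First moments.* The function $\pi(z,z')=p(z,z')\rho(z)$ is nonnegative. Only odd $u$ have $\hat p(u,0)\ne0$, so equation 4.1 gives

$$\mathbb E\pi=3\lambda+O(S/K^2)=O(\lambda).$$

Define

$$d_a=\mathbb E[\pi\chi_a(z)]=\sum_u\hat p(u,0)\hat\rho(u+a),\qquad d_b=\mathbb E[\pi\chi_b(z')]=\sum_u\hat p(u,b)\hat\rho(u).$$

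The error term in equation 4.1 contributes $O(S/K^2)$ to each $d_a$. The main terms with $u\in A$ contribute $c_a-\lambda+c_a/K$. An odd $u\notin A$ contributes a main term, equal to $-\hat p(u,0)/K$, only if $u$ is the sum of $a$ and two other elements of $A$. By lemma 3(i), this happens for at most three $a$. Also, $|d_b-c_b|\le O(1/K)\sum_u|\hat p(u,b)|$. Summing over $a$ and $b$,

$$\sum_a|d_a-(c_a-\lambda)|+\sum_b|d_b-c_b|=O(S/K)=O(K^{0.6})\,\lambda.\tag{4.5}$$

*Step 3: Second moments.* Let $J$ be $A$ or $B$. Apply Cauchy-Schwarz with the weight $\pi$ to $\sum_{j\in J}\operatorname{sgn}(d_j)\chi_j$:

$$\Big(\sum_{j\in J}|d_j|\Big)^2\le\mathbb E\pi\,\Big(|J|\,\mathbb E\pi+\sum_{j\ne j'}\big|\mathbb E[\pi\chi_j\chi_{j'}]\big|\Big).\tag{4.6}$$

For $J=A$, the last sum is at most $\sum_u|\hat p(u,0)|\sum_{a\ne a'}|\hat\rho(u+a+a')|$. The vector $u+a+a'$ is odd, so $\hat\rho$ is $O(K^{-2})$ there unless the vector lies in $A$. By lemma 3(i), it lies in $A$ for at most $2K$ ordered pairs $(a,a')$. The sum is therefore $O(S)$.

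For $J=B$, a monomial $(u,u')$ contributes only when $u'=b+b'$, which holds for at most $|B|$ ordered pairs. In that case $u'$ is even, so $u$ is odd and $\hat\rho(u)=O(1/K)$. The sum is therefore $O(K^{0.1}S)$.

In both cases the right side of equation 4.6 is $O(K^{1.7})\lambda^2$. Together with equation 4.5, this proves the theorem. ∎

## 5 Encoding a Sign Pattern in a Dichotomy

A sign pattern can prescribe zeros and can leave points unspecified. A dichotomy can do neither. Theorem 1 lets us simulate both.

**Theorem 2.** *Let $g$ be a sign pattern on a cube with $N$ points, $N$ large, and let $q\le N$ be a positive even integer. In time polynomial in $N$, one can compute an integer $K$ and the table of a dichotomy $f$ in $O(\log N)$ variables such that:*

*(i) If $g$ is realized with at most $kq$ monomials, then $\operatorname{dens}(f)\le(k+2)K$.*

*(ii) If $\operatorname{dens}(f)\le tK$ for a real number $t\le N$, then $g$ has a $(t,q)$-fraction.*

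**Proof.** Put $R=N^{50}+1$ and $K=qR+1$. Both are odd. Lemma 3 provides sets $A$ and $B$ of sizes $K$ and $R$, which we place on separate variables $z$ and $z'$. Define

$$f(x,z,z')=\begin{cases}\mathrm{Maj}_A(z)&\text{if }x\in X,\ g(x)=0,\\ g(x)\,\mathrm{Maj}_B(z')&\text{if }x\in X,\ g(x)=\pm1,\\1&\text{if }x\notin X.\end{cases}$$

Suppose $G$ realizes $g$ and $\psi(G)\le kq$. Choose $\kappa$, and then $\kappa'$, sufficiently big. Then $f$ is solved by

$$\ell_A(z)+\kappa\,G(x)\,\ell_B(z')+\kappa'\,1_{x\notin X}.\tag{5.1}$$

This polynomial has at most $K+kqR+N\le(k+2)K$ monomials, which proves (i).

For (ii), let $p$ solve $f$ with $\psi(p)\le tK$. View $p$ as a polynomial in $(z,z')$ whose coefficients are polynomials in $x$. Let $c_a(x)$ and $c_b(x)$ be the coefficients of $\chi_a(z)$ and $\chi_b(z')$. Choose $a\in A$ and $b\in B$ uniformly at random. The expectation of $\psi(c_a)$ is at most $t$, and that of $\psi(c_b)$ is at most $tK/R\le2tq$. By Markov's inequality, with probability at least $1/3$,

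$$\psi(c_a)\le3t\quad\text{and}\quad\psi(c_b)\le6tq.\tag{5.2}$$

Fixing $x$ does not increase the number of monomials, and both $tK$ and $K$ are at most $2N^2R\le R^{1.1}$. So for $g(x)=0$, theorem 1 applies to $p(x,\cdot,\cdot)$. For $g(x)=\pm1$, it applies to $g(x)p(x,\cdot,\cdot)$ with the roles of $A$ and $B$ exchanged. In either case let $\lambda_x>0$ be the number it provides, and put

$$\Delta_x=\begin{cases}|c_a(x)-\lambda_x|+|c_b(x)|&\text{if }g(x)=0,\\ |g(x)c_b(x)-\lambda_x|+|c_a(x)|&\text{if }g(x)=\pm1.\end{cases}$$

The expectation of $\Delta_x/\lambda_x$ is $O(K^{0.85}/R)=O(R^{-0.065})=O(N^{-3})$. By Markov's inequality and a union bound, with probability $1-O(1/N)$,

$$\Delta_x\le\lambda_x/(2N)\quad\text{for all }x\in X.\tag{5.3}$$

Fix $a,b$ satisfying equations 5.2 and 5.3, and take $h=c_a$ and $r=c_b$. Where $g=0$, we have $h\ge\lambda_x/2$ and $|r|\le\lambda_x/(2N)$. Where $g=\pm1$, we have $gr\ge\lambda_x/2\ge|h|$. This is equation 2.1. ∎

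## 6 Encoding a System of Inequalities in a Sign Pattern

**Theorem 3.** *Consider a grouped system of size at most $M$, $M$ large. Let $q$ be the least power of 4 with $q\ge M^{25}$. In time polynomial in $M$, one can compute a sign pattern $g$ on a cube with $N=q^4$ points such that:*

*(i) The pattern $g$ is realized with at most $q\cdot\mathrm{opt}$ monomials.*

*(ii) If $g$ has a $(t,q)$-fraction with $t\le M$, then $\mathrm{opt}\le144\,t$.*

**Proof.** Identify $\mathbb F=\mathrm{GF}(q)$ additively with the cube of lemma 2. Give each unknown $v$ its own set $C_v\subset\Gamma$ from lemma 2(iii), and let $i(v)$ denote its group. Give each group $i$ its own element $s_i\in\mathbb F$. On the cube $\mathbb F^4$, define

$$\omega_i(x)=x_0+x_1s_i+x_2s_i^2+x_3s_i^3 .$$

For uniform $x$, any four of the $\omega_i$ are independent and uniform. Put

$$\begin{aligned}X_0&=\{x:\omega_i\notin\Gamma\text{ for all } i\},\\ X_e&=\{x:\omega_{i(v)}\in C_v\text{ for all }v\in e,\ \text{ and }\omega_i\notin\Gamma\text{ for all other groups } i\}.\end{aligned}$$

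These sets are pairwise disjoint. Let $g=0$ on $X_0$ and $g=\sigma_e$ on $X_e$, and leave $g$ unspecified elsewhere.

If $\xi$ solves the system, then

$$G(x)=\sum_v\xi_v\,1_{C_v}(\omega_{i(v)}(x))\tag{6.1}$$

vanishes on $X_0$ and equals $\sum_{v\in e}\xi_v$ on $X_e$. So it realizes $g$. A function of a single $\omega_i$ has at most $q$ monomials, and (i) follows.

For (ii), let $(r,h)$ be a $(t,q)$-fraction. Scale the pair by a positive number so that the largest absolute value of a coefficient of $h$ is 1. Then $\|h\|_\infty\le3M$. The complement of $X_0$ has measure at most $M/\sqrt q$, and $h>0$ on $X_0$. So $1\le\mathbb E|h|\le\mathbb Eh+6M^2/\sqrt q$. We conclude that

$$\mathbb Eh\ge\tfrac12,\qquad|r|\le3Mq^{-4}\ \text{ on }X_0.\tag{6.2}$$

No upper bound on $|r|$ is available outside $X_0$. The errors below must therefore be independent of the size of $r$.

*Step 1: The structure of $r$.* Let $\Lambda_i$ be the multiplicative group of the $q$ monomials that are functions of $\omega_i$. Call its cosets *$i$-lines*. Two distinct lines share at most one monomial. Choose a representative $\chi_L$ of each line $L$, taking $\chi_L=1$ for $L=\Lambda_i$. The polynomials whose monomials all lie on an $i$-line $L$ are exactly the functions $\chi_LF(\omega_i)$.

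Call a line *rich* if it contains at least $q/(24M^2)$ monomials of $r$. Since $\psi(r)\le6Mq$, there are at most $144M^3$ rich $i$-lines for each $i$, and at most $144M^4$ rich lines in all. Let $\mathcal V$ be the span of the functions $\chi_LF(\omega_i)$, where $i$ is any group, $L$ is a rich $i$-line, and $F$ is supported on $\Gamma$. Write $r=r_0+r_1$ with $r_0\in\mathcal V$ and $r_1\perp\mathcal V$. Each monomial of $r_1$ occurs in $r$ or lies on a rich line.

Fix $i$ and write $r_1=\sum_L\chi_LH_L(\omega_i)$, summing over the $i$-lines. The terms are orthogonal, and they remain so after multiplication by $1_\Gamma(\omega_i)$. If $L$ is rich, then $H_L=0$ on $\Gamma$, because $r_1\perp\mathcal V$. Otherwise

$$\psi(H_L)\le q/(24M^2)+144M^4\le q/(12M^2).$$

Lemma 2(ii) therefore gives $\|1_\Gamma(\omega_i)\,r_1\|_2^2\le\|r_1\|_2^2/(2M)$. Summing over $i$, at most half of $\|r_1\|_2^2$ comes from outside $X_0$. On $X_0$ we have $r_0=0$, so $r_1=r$ there. By equation 6.2,

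$$\|r_1\|_2\le5Mq^{-4},\qquad\|r_1\|_\infty\le\eta:=5Mq^{-2}.\tag{6.3}$$

Fix an expression $r_0=\sum_{L\text{ rich}}\chi_LF_L(\omega_{i})$, where $i$ is the direction of $L$ and each $F_L$ is supported on $\Gamma$. Put $F_i=F_{\Lambda_i}$ if $\Lambda_i$ is rich, and $F_i=0$ otherwise.

*Step 2: Few groups matter.* Call group $i$ *active* if $\Lambda_i$ contains at least $q/24$ nonconstant monomials of $r$. There are at most $144t$ active groups.

Suppose that $i$ is inactive and $\Lambda_i$ is rich. At most $q/24+1+144M^4\le q/12$ members of $\Lambda_i$ occur in $r$ or lie on another rich line. By lemma 2(i), they carry at most half of $\|F_i\|_2^2$. At every other member of $\Lambda_i$, the coefficients of $F_i(\omega_i)$ and $r_1$ sum to zero. Hence $\|F_i\|_2\le\sqrt2\,\|r_1\|_2$. By equation 6.3,

$$\|F_i\|_\infty\le\eta\quad\text{for every inactive }i.\tag{6.4}$$

*Step 3: A distribution on each $X_e$.* Let $U$ consist of the monomials of $h$ and the representatives of the rich lines, so $|U|=O(M^4)$. For each $e$, consider the surjective linear map $\omega_e=(\omega_{i(v)})_{v\in e}$. A monomial is either nonconstant on every fiber of $\omega_e$, or it factors uniquely as $\prod_{v\in e}\varphi_v(\omega_{i(v)})$ with monomials $\varphi_v$ on $\mathbb F$.

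Let $T$ be the set of all nonconstant factors $\varphi_v$ that arise from members of $U$, over all $e$. Then $|T|=O(M^5)$, so $|T|\cdot Mq^{-1/4}=O(M^{-1/4})$. By lemmas 1 and 2(iii), each $C_v$ carries a probability distribution $D_v$ under which every member of $T$ has mean zero. This distribution does not depend on $e$. Define

$$\xi_v=\mathbb E_{D_v}[F_{i(v)}].$$

Now sample a point of $X_e$ in two stages. First draw $\omega_{i(v)}$ from $D_v$, independently for $v\in e$. This selects a fiber $W$. Since $|e|\le3$, every other $\omega_i$ is uniform on $W$. So $X_e$ contains all but an $M/\sqrt q$ fraction of $W$, and a monomial that is nonconstant on $W$ has average at most $2M/\sqrt q$ in absolute value over $W\cap X_e$. Using lemma 1, draw $x\in W\cap X_e$ so that every member of $U$ that is nonconstant on $W$ has mean zero. Write $\mathbb E_e$ for the resulting expectation.

*Step 4: Recovering a solution.* Every nonconstant member of $U$ has mean zero under $\mathbb E_e$. Hence $\mathbb E_eh=\mathbb Eh\ge\frac12$. Next consider a term $\chi_LF_L(\omega_i)$ of $r_0$. It vanishes on $X_e$ unless $i=i(v)$ for some $v\in e$. If $i=i(v)$, there are three cases.

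- If $\chi_L$ is nonconstant on the fibers, the term has mean zero on each fiber.
- If $\chi_L$ factors and $L\ne\Lambda_i$, then $\varphi_{v'}$ is nonconstant for some $v'\ne v$. The term has mean zero by independence.
- If $L=\Lambda_i$, the term has mean $\xi_v$.

Thus $\mathbb E_er_0=\sum_{v\in e}\xi_v$ exactly. On $X_e$ we have $\sigma_er\ge h$, so equation 6.3 gives

$$\sigma_e\sum_{v\in e}\xi_v\ge\tfrac12-\eta .$$

Set all unknowns in inactive groups to zero. By equation 6.4, the left side remains at least $\frac12-4\eta>0$. We have a solution that uses at most $144t$ groups. ∎

**Corollary 1.** *From a grouped system of size at most $M$, $M$ large, one can compute in time polynomial in $M$ an integer $K$ and the table of a dichotomy $f$ in $O(\log M)$ variables such that*

$$\frac{K\cdot\mathrm{opt}}{144}\le\operatorname{dens}(f)\le3K\cdot\mathrm{opt}.\tag{6.5}$$

**Proof.** Apply theorem 3 and then theorem 2. The upper bound holds because $\mathrm{opt}+2\le3\,\mathrm{opt}$. For the lower bound, put $t=\operatorname{dens}(f)/K$. If $t\le M$, the two theorems give $\mathrm{opt}\le144t$. Otherwise $\mathrm{opt}\le M<t$. ∎

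## 7 Main Theorem: Hardness of Approximating the Minimum Number of Monomials

**Theorem 4 (main theorem).** *There is a constant $\delta>0$ for which the following problem is NP-hard under deterministic polynomial-time many-one reductions. Given the $2^n$ labels of a dichotomy $f$ of $\{-1,1\}^n$ and an integer $s$, distinguish between*

$$\operatorname{dens}(f)\le s\qquad\text{and}\qquad\operatorname{dens}(f)>2^{\delta n}s .$$

*In particular, deciding whether $\operatorname{dens}(f)\le s$ is NP-complete.*

By corollary 1, it remains to supply hard grouped systems. We do this in two lemmas. A monotone circuit has AND and OR gates of fan-in two and no constants. Let $\operatorname{wt}(\mathcal C)$ be the least number of true inputs in an assignment accepted by such a circuit $\mathcal C$.

**Lemma 4.** *From a monotone circuit $\mathcal C$, one can compute in polynomial time a grouped system of linear size with $\operatorname{wt}(\mathcal C)\le\mathrm{opt}\le\operatorname{wt}(\mathcal C)+3$. If $\mathcal C$ has depth $D\geq 1$, the upper bound is attained by integers of absolute value $2^{O(D)}$.*

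**Proof.** Each input $u$ has an unknown $\xi_u$ in a group of its own. Each gate $u$, with predecessors $u_1,u_2$, has unknowns $\xi_u,\xi_{u,1},\xi_{u,2}$. These three kinds of gate unknowns form three further groups. We require the output to have $\xi>0$, and we impose

$$\begin{aligned}\xi_{u_k}+\xi_{u,k}&>0\quad(k=1,2)&&\text{at every gate,}\\ \xi_u+\xi_{u,1}+\xi_{u,2}&<0&&\text{at every OR gate,}\\ \xi_u+\xi_{u,k}&<0\quad(k=1,2)&&\text{at every AND gate.}\end{aligned}$$

Eliminating $\xi_{u,1}$ and $\xi_{u,2}$ gives $\xi_u<\xi_{u_1}+\xi_{u_2}$ at an OR gate, and $\xi_u<\min(\xi_{u_1},\xi_{u_2})$ at an AND gate. Given a solution, make an input true exactly when its unknown is nonzero. By induction, every false node has $\xi_u\le0$. So the output is true, and $\operatorname{wt}(\mathcal C)\le\mathrm{opt}$.

Conversely, take an accepted assignment of least weight. Give true inputs the value $Z=3\cdot2^D$ and false inputs the value 0. At each gate put $\xi_{u,k}=1-\xi_{u_k}$. Put $\xi_u=\xi_{u_1}+\xi_{u_2}-3$ at an OR gate, and $\xi_u=\min(\xi_{u_1},\xi_{u_2})-3$ at an AND gate. All gate inequalities hold. By induction, a node of depth $d$ has $\xi_u\ge Z\cdot1_{u\text{ true}}-3(2^d-1)$, so the output is positive. ∎

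The next lemma serves only as a source of hard instances, and no novelty is claimed for it. We prove it to keep the argument self-contained. Using hash values to let a monotone circuit read a sparse input is an idea of Marx (2013).

**Lemma 5.** *From a CNF formula with $\nu$ variables and at most $\nu$ clauses, $\nu$ large, one can compute in polynomial time a monotone circuit $\mathcal C$ and an integer $k\ge3$ with the following property. If the formula is satisfiable, then $\operatorname{wt}(\mathcal C)\le k$. Otherwise $\operatorname{wt}(\mathcal C)>\nu k$.*

**Proof.** We may assume that there is at least one clause. Choose a prime $P$ with $2\nu^6<P<4\nu^6$, and put $k=\nu P$. To a string $y\in\{0,1\}^j$, associate the polynomial $y(s)=\sum_{l\le j}y_ls^l$ over $\mathbb Z_P$. The circuit has inputs $\mathrm{In}(j,s,w)$ for $1\le j\le\nu$ and $s,w\in\mathbb Z_P$. Given an assignment to the inputs, call $y$ *listed* if $\mathrm{In}(|y'|,s,y'(s))$ is true for every nonempty prefix $y'$ of $y$ and every $s$.

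For each $\theta\in\mathbb Z_P$ we build a subcircuit. Let $\mathrm{Val}(0,w,s,w')$ be true exactly when $w=w'=0$. Let $\mathrm{Sat}(0,w,c)$ be false for each clause $c$. For $1\le j\le\nu$ and $b\in\{0,1\}$, define

$$\begin{aligned}\mathrm{Ext}(j,w,b)&=\bigwedge_s\bigvee_{w'}\big[\mathrm{Val}(j-1,w,s,w')\wedge\mathrm{In}(j,s,w'+bs^j)\big],\\ \mathrm{Val}(j,w,s,w')&=\bigvee_b\big[\mathrm{Ext}(j,w-b\theta^j,b)\wedge\mathrm{Val}(j-1,w-b\theta^j,s,w'-bs^j)\big],\\ \mathrm{Sat}(j,w,c)&=\bigvee_b\big[\mathrm{Ext}(j,w-b\theta^j,b)\wedge\big(\mathrm{Sat}(j-1,w-b\theta^j,c)\vee\tau_{j,b,c}\big)\big].\end{aligned}$$

Here the constant $\tau_{j,b,c}$ says whether setting variable $j$ to $b$ satisfies $c$. The gates have the following intended meanings.

- $\mathrm{Ext}(j,w,b)$: for some $y$ of length $j-1$ with $y(\theta)=w$, the string $yb$ is listed.
- $\mathrm{Val}(j,w,s,w')$: some listed $y$ of length $j$ has $y(\theta)=w$ and $y(s)=w'$.
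- $\mathrm{Sat}(j,w,c)$: some listed $y$ of length $j$ has $y(\theta)=w$ and makes a literal of $c$ true.

By induction on $j$, a gate is true whenever its meaning holds. Call $\theta$ *separating* if distinct listed strings of equal length have distinct values at $\theta$. For separating $\theta$, the converse also holds by induction. Indeed, the witnesses of length $j-1$ that occur in any one conjunction have the same value at $\theta$, so they are the same string.

The output of $\mathcal C$ is

$$\Big(\bigwedge_\theta\bigvee_w\bigwedge_c\mathrm{Sat}_\theta(\nu,w,c)\Big)\ \vee\ (\text{the AND of all inputs}).$$

This function is nonconstant, so the constants can be removed. The gates can be converted to fan-in two at polynomial cost.

If $y$ satisfies the formula, make true the $k$ inputs that cause $y$ to be listed. Then $\mathcal C$ accepts.

Conversely, suppose $\mathcal C$ accepts an assignment with at most $\nu k=\nu^2P$ true inputs. Not all inputs are true, so the first part of the output is true. The polynomials of two distinct strings of equal length agree at no more than $\nu$ points. Hence $2\nu^2$ listed strings of one length would require at least $2\nu^2P-2\nu^5>\nu^2P$ true inputs. So each length has fewer than $2\nu^2$ listed strings, and at most $\nu\cdot2\nu^4\cdot\nu<P$ values of $\theta$ fail to be separating. Take a separating $\theta$, and take $w$ with $\mathrm{Sat}_\theta(\nu,w,c)$ true for all $c$. The unique listed $y$ of length $\nu$ with $y(\theta)=w$ satisfies every clause. ∎

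**Proof of Theorem 4.** Pad a 3-CNF formula with unused variables so that lemma 5 applies. Apply lemma 5, lemma 4, and corollary 1 in turn. In polynomial time, this produces the table of a dichotomy $f$ with $n\le C\log_2\nu$ variables, for an absolute constant $C$. Put $s=6kK$.

If the formula is satisfiable, then $\operatorname{dens}(f)\le3K(k+3)\le s$. Otherwise,

$$\operatorname{dens}(f)>\frac{K\nu k}{144}=\frac{\nu}{864}\,s\ge\sqrt\nu\,s\ge2^{n/(2C)}s .$$

So we may take $\delta=1/(2C)$.

For membership in NP, guess a set of at most $s$ monomials. Then test by linear programming whether some $p$ supported on that set satisfies $f(x)p(x)\ge1$ for all $x$. ∎

## 8 Some Consequences

**Corollary 2.**

*(i) Unless P = NP, no algorithm running in time $2^{O(n)}$ finds, for every $f$, a solution with at most $2^{\delta n}\operatorname{dens}(f)$ monomials.*

*(ii) If 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$, then for some $c>0$ the same holds for algorithms running in time $O(2^{2^{cn}})$.*

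*(iii) Unless NP = coNP, no sound system of lower-bound certificates that can be checked in time $2^{O(n)}$ certifies, for every $f$, a bound of at least $2^{-\delta n}\operatorname{dens}(f)$.*

**Proof.** Counting the monomials returned by such an algorithm distinguishes the two cases of theorem 4. This gives (i). It also gives (ii), because $2^n$ is polynomial in the number of variables of the 3-CNF formula. In (iii), the formula would be unsatisfiable exactly when a lower bound greater than $s$ had a certificate. ∎

Under the hypothesis of (ii), the doubly exponential cost of exhaustive search is thus unavoidable. Statement (iii) applies in particular to every lower bound that can be computed efficiently from the spectrum of $f$.

The solutions built in the proof of theorem 4 may have very large coefficients. A slightly weaker result holds with small ones. Dinur and Safra (2004) proved the following for every $\varepsilon>0$. For monotone formulas of size $M$, depth three, and unbounded fan-in, the least weight of a satisfying assignment is NP-hard to approximate within $2^{(\log M)^{1-\varepsilon}}$.

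**Corollary 3.** *For every $\varepsilon>0$, approximating the density within $2^{n^{1-\varepsilon}}$ is NP-hard even for dichotomies that have a solution with $O(\operatorname{dens}(f))$ monomials and integer coefficients of $O(n)$ bits.*

**Proof.** Convert such a formula to a circuit $\mathcal C$ of fan-in two and depth $O(\log M)$. Apply lemma 4 and corollary 1. Then $n=\Theta(\log M)$, and $\operatorname{dens}(f)/K$ is within a constant factor of $\operatorname{wt}(\mathcal C)$. Hardness follows from the cited result with $\varepsilon/2$.

The solution of lemma 4 consists of integers of absolute value $M^{O(1)}$. So the function $G$ in equation 6.1 takes integer values of that size, and $\kappa,\kappa'$ in equation 5.1 can be chosen as integers of that size. Multiplying equation 5.1 by $N$ makes its coefficients integers of $O(n)$ bits. It has at most $(\operatorname{wt}(\mathcal C)+5)K=O(\operatorname{dens}(f))$ monomials. ∎

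## 9 Conclusion

Finding the smallest higher-order neuron for a fully specified dichotomy is NP-hard, and so is coming within a factor of $2^{\delta n}$ of it. The underlying reason is corollary 1. Although a dichotomy chooses only the row signs of one fixed matrix, its density can express the optimum of any grouped system up to a known scale and a constant factor. Efficient rules for eliminating monomials can therefore offer universal guarantees such as $0.75\times2^n$. Unless P = NP, each of them exceeds the minimum by an exponential factor on infinitely many dichotomies.

The results concern the worst case. They do not address typical dichotomies, and they do not change the known bounds on the maximum density. The constant $\delta$ given by the proof is very small, and we have not tried to optimize it. Determining its best value remains open.

## References

Allender, E., Hellerstein, L., McCabe, P., Pitassi, T., & Saks, M. (2008). Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. *SIAM Journal on Computing, 38*, 63–84.

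Amaldi, E., & Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science, 209*, 237–260.

Amano, K. (2010). New upper bounds on the average PTF density of Boolean functions. In *Algorithms and Computation* (LNCS 6506, pp. 304–315). Springer.

Bruck, J. (1990). Harmonic analysis of polynomial threshold functions. *SIAM Journal on Discrete Mathematics, 3*, 168–177.

Carlitz, L., & Uchiyama, S. (1957). Bounds for exponential sums. *Duke Mathematical Journal, 24*, 37–41.

Dinur, I., & Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters, 89*, 247–254.

Ghosh, J., & Shin, Y. (1992). Efficient higher order neural networks for classification and function approximation. *International Journal of Neural Systems, 3*, 323–350.

Guler, M. (2001). A model with an intrinsic property of learning higher order correlations. *Neural Networks, 14*, 495–504.

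Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. In *63rd IEEE Symposium on Foundations of Computer Science*.

Hirahara, S., Oliveira, I. C., & Santhanam, R. (2018). NP-hardness of minimum circuit size problem for OR-AND-MOD circuits. In *33rd Computational Complexity Conference*.

Krause, M., & Pudlák, P. (1997). On the computational power of depth-2 circuits with threshold and modulo gates. *Theoretical Computer Science, 174*, 137–156.

Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences, 79*, 144–151.

O'Donnell, R., & Servedio, R. (2008). Extremal properties of polynomial threshold functions. *Journal of Computer and System Sciences, 74*, 298–312. (Conference version, 2003.)

Oztop, E. (2006). An upper bound on the minimum number of monomials required to separate dichotomies of $\{-1,1\}^n$. *Neural Computation, 18*, 3119–3138.

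Oztop, E. (2026). *Minimum-density sign representations of Boolean functions beyond the Fourier support*. arXiv:2612.33232.

Rudin, W. (1960). Trigonometric series with gaps. *Journal of Mathematics and Mechanics, 9*, 203–227.

Saks, M. E. (1993). Slicing the hypercube. In K. Walker (Ed.), *Surveys in combinatorics* (pp. 211–255). Cambridge University Press.

Sezener, C. E., & Oztop, E. (2015a). Minimal sign representation of Boolean functions: Algorithms and exact results for low dimensions. *Neural Computation, 27*(8).

Sezener, C. E., & Oztop, E. (2015b). *Heuristic algorithms for obtaining polynomial threshold functions with low densities*. arXiv:1504.01167.
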